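# Gradient Descent in Next-Token Prediction: Implicit Smoothing and Sharp Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how linear softmax models trained by unregularized gradient descent generalize in next-token prediction. For embeddings whose Gram matrix has smallest eigenvalue at least $\lambda$, the worst-case excess cross-entropy of optimally stopped gradient descent is of order $\min\{1,S/(n\sqrt\lambda)\}\log K$. Here $K$ is the vocabulary size, $n\le K^{O(1)}$ is the sample size, and $S$ bounds the expected number of distinct context–token pairs in the sample. No bound on the true logits is assumed. With orthonormal embeddings, early stopping attains the minimax rate in both sparse and dense regimes.

We also identify the estimators that training computes. With orthonormal embeddings, the iterate at time $s$ approximates absolute discounting with discount $1/s$, uniformly over all corpora. With shared suffix features and a sparse corpus, it approaches Kneser–Ney smoothing, with discounts $1/s,\ 1/\log s,\ 1/\log\log s,\dots$ at successive orders.

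## 1 Introduction

A language model must give probability to continuations that its training corpus does not contain. Count-based models do this by *smoothing*. Absolute discounting subtracts a constant from every positive count and redistributes the freed mass [NEK94]. Kneser–Ney smoothing redistributes it according to the number of distinct contexts that each token has followed [KN95], and was long the strongest method of its kind [CG99]. A softmax model trained by gradient descent (GD) has no such rule built in.

Thrampoulidis [Thr24] showed that an overparameterized linear next-token model converges to the empirical conditional distributions while its weights diverge, and left its generalization open. The limit has infinite test loss as soon as an observed context has a possible but unobserved continuation, so training must stop early. General guarantees for early stopping decay only as $n^{-1/2}$ [HRS16, PZTT26]. The standard faster rates need a small optimal loss or a lower bound on curvature. Text offers neither, since it has positive entropy and probabilities arbitrarily close to zero. This leaves the following question.

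> *How much probability does gradient descent reserve for unseen continuations, and how small a test cross-entropy does it achieve?*

### 1.1 Our Contributions

We run GD from zero with step size $\eta$ on the average cross-entropy of $n$ context–token pairs. After $t$ steps, time is $s=\eta t/n$.

1. **Absolute discounting.** In Section 2.1 we take orthonormal embeddings. Suppose a context was followed by $D_x$ distinct tokens, with counts $N_{xy}$. Once $s\gg\log^2K$, its fitted counts are approximately
$$(N_{xy}-1/s)_+ + \frac{D_x}{Ks},$$
with an error bound that does not depend on the corpus.

2. **Kneser–Ney smoothing.** In Section 2.2 we add features shared between contexts with a common suffix. Under a sparsity condition, GD recovers the Kneser–Ney recursion at every order, with iterated logarithms as inverse discounts.

3. **Sharp risk bounds.** In Section 3 we show that the worst-case excess risk of optimally stopped GD is of order
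$$\min\Big\{1,\frac{S}{n\sqrt\lambda}\Big\}\log K .$$
For orthonormal embeddings of $M$ contexts, GD attains the minimax rate $\frac Sn\log\frac{eMK}{S}$. We also give an oracle inequality for arbitrary embeddings.

### 1.2 Related Work

**Early stopping.** Uniform stability [BE02, HRS16] and the basic inequalities of [PZTT26] give risk bounds of order $\|U\|/\sqrt n$ relative to a comparator $U$. Faster rates are known under small loss or separability [LY20, SK25], and under local strong convexity [Bac14]. Other work treats binary logistic regression [WBTY25], Gaussian mixtures [BLR26], and softmax regression with a Gaussian teacher [CZL+26]. Our fast rate comes from repetition in the data, and needs none of these assumptions.

**Dynamics of cross-entropy training.** The limiting direction of GD is described in [SHN+18, JT19, Thr24]. From [SHN+18] we borrow the device of comparing the iterates with an explicit logarithmic trajectory. Iterated logarithms also appear there for degenerate data. The effect of unequal token frequencies on optimization is studied in [KYM+24, YXWL25, BBK26]. When each orthogonal input has a single label, [TWTE26] use conservation of the sum of the logits to reduce gradient flow to a scalar equation. We use the same conservation law for arbitrary counts.

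**Smoothing.** Known derivations of discounting use an explicit prior or penalty. A Gaussian prior gives roughly logarithmic discounts [CR00], and a Pitman–Yor prior gives an approximation of Kneser–Ney [Teh06]. Closest to Section 2.2, Goodman [Goo04] showed that an exponential prior gives constant discounts and related this to Kneser–Ney. Conversely, [MBS+24] turn smoothing rules into regularizers. Risk guarantees for explicit smoothing appear in [FOOP17, FOOP20, Mou25]. Our split of the risk into a Hellinger term and a term for under-sampled pairs follows [Mou25].

### 1.3 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. Norms are Euclidean or Frobenius. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal. Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. It satisfies
$$(\sqrt a-\sqrt b)^2\le \mathrm{kl}(a,b)\le (a-b)^2/b .$$

**Problem setup.** There are $M$ contexts and $K\ge2$ tokens. Context $x$ has a fixed embedding $\phi_x$ with $\|\phi_x\|\le1$, and the model predicts $p_W(\cdot|x)=\mathrm{softmax}(W\phi_x)$.

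A corpus of $n$ pairs has counts $N_{xy}$ and $N_x=\sum_yN_{xy}$. Let $D_x$ be the number of distinct tokens seen after $x$, and let $D=\sum_xD_x$. The *fitted counts* are $m_{xy}=N_x\,p_W(y|x)$. Up to an additive constant, the summed training cross-entropy is
$$F(W)=\sum_{x,y}N_{xy}\log\frac{N_{xy}}{m_{xy}}=\sum_{x,y}\mathrm{kl}(N_{xy},m_{xy}).$$
GD with step size $0<\eta\le1$ on the average loss is
$$W_{t+1}=W_t-h\nabla F(W_t),\qquad W_0=0,\qquad h=\eta/n,\qquad s=ht. \tag{1}$$

In Section 2 the corpus is fixed. In Section 3 its pairs are i.i.d. from a distribution $P$ with conditionals $p(y|x)$. We then write $\bar D=\mathbb E D$ and define the excess risk
$$\mathcal R(W)=\mathbb E_{(x,y)\sim P}\log\frac{p(y|x)}{p_W(y|x)} .$$

## 2 Implicit Smoothing

### 2.1 The Orthonormal Case

With orthonormal embeddings, the contexts evolve independently. Let $F_x$ be the contribution of context $x$ to $F$.

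**Lemma 1 (Count-Free Convergence).** *For orthonormal embeddings, every observed context $x$, and every $s>0$,*
$$F_x(W_t)\le\frac{2D_x}{s}\log^2\frac{2eK}{D_x}.$$

The usual convex rate involves the norm of a comparator, which grows with the counts. Lemma 1 depends only on the number of distinct continuations. Its proof, in Appendix A.1, rests on an invariant: no fitted count ever exceeds its empirical count by more than the smallest fitted count.

Interpolated absolute discounting with discount $\delta\in(0,1]$ has fitted counts
$$m^{\delta}_{xy}=(N_{xy}-\delta)_++\delta D_x/K .$$

**Theorem 2 (Implicit Absolute Discounting).** *Let the embeddings be orthonormal and let $0<D_x<K$. Suppose $s\ge1$ and $\varepsilon:=\log^2(Ks)/s\le c$. Then the iterate at time $s$ satisfies*
$$m_{xy}=(1+O(\varepsilon))\,m_{xy}^{1/s}\quad\text{if }N_{xy}=0,$$
$$\frac1{D_x}\sum_{y:N_{xy}>0}\big(m_{xy}-m^{1/s}_{xy}\big)^2\lesssim\frac{\sqrt\varepsilon}{s^2}.$$

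The proof is in Appendix A.2. The root-mean-square error on seen tokens is of smaller order than the discount. A single discount $1/s$ describes all contexts, however different their frequencies.

### 2.2 Shared Features

Now let contexts be strings of $J\ge1$ tokens. The suffixes of the observed contexts form a tree. Its root is the empty string, and the parent $g^-$ of a node $g$ is obtained by deleting its oldest token. Let $V_g$ be the set of tokens observed after contexts ending in $g$.

The maximum-entropy language model [CR00] has one weight $\theta_{gy}$ for each node $g$ and each $y\in V_g$. Its logits are
$$z_{xy}(\theta)=\sum_{g\text{ a suffix of }x,\ y\in V_g}\theta_{gy}. \tag{2}$$

A *back-off model* is defined recursively by
$$q(y|g)=\begin{cases}\beta_g(y),&y\in V_g,\\ b_g\,q(y|g^-),&y\notin V_g.\end{cases}$$
Here $b_g$ normalizes the distribution, and the root backs off to the uniform distribution. A context uses its longest suffix in the tree.

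For an internal node $g$, the *continuation count* $c_{gy}$ is the number of children $g'$ with $y\in V_{g'}$. Put $c_g=\sum_yc_{gy}=\sum_{g'}|V_{g'}|$.

The *Kneser–Ney model* with discounts $\delta_0,\dots,\delta_J$ uses $\beta_x(y)=(N_{xy}-\delta_J)/N_x$ at the leaves. At an internal node of length $k$, it uses the positive solution with $\beta_g(V_g)<1$ of
$$\beta_g(y)\sum_{g':\,y\notin V_{g'}}\frac{|V_{g'}|}{1-\beta_g(V_{g'})}=c_{gy}-\delta_k,\qquad y\in V_g, \tag{3}$$
where $g'$ ranges over the children of $g$. This is the marginal constraint of [KN95], with a discount at each order. The familiar formula $(c_{gy}-\delta_k)/c_g$ results from approximating the sum by $c_g$. We keep the exact equation.

**Assumption 3 (Sparse Corpus).** Some token is never observed as a continuation. Moreover, let $g$ be an internal node, $A$ a nonempty set of its children, and $B$ a nonempty set of tokens contained in $V_{g'}$ for every $g'\in A$. Then
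$$\sum_{g'\in A}|V_{g'}|+\sum_{y\in B}c_{gy}<c_g .$$

The inequality holds, for example, if $2\max_{g'}|V_{g'}|\cdot\max_yc_{gy}<c_g$. For bigrams ($J=1$) it constrains only the root. For $J\ge2$ it is more restrictive, and excludes suffixes with a single extension.

**Theorem 4 (Implicit Kneser–Ney Smoothing).** *Under Assumption 3, equation (3) has a unique such solution for all small $\delta_k>0$. Let $q_s$ be the Kneser–Ney model with discounts*
$$\delta_J=\frac1s,\qquad \delta_k=\frac1{\log(1/\delta_{k+1})}\quad(0\le k<J).$$
*Run GD on model (2) from any initialization, with $\eta\le1/(J+1)$. As $t\to\infty$,*
$$\frac{p_{\theta_t}(y|x)}{q_s(y|x)}\to1\quad\text{for every context and token, observed or not,}$$
*and $s\,(N_{xy}-m_{xy})\to1$ for every observed pair.*

The proof, in Appendix B, shows that the Kneser–Ney models satisfy the GD recursion up to a summable error.

**Remark.** Equation (3) depends on which pairs were observed, and not on how often. Consider a token such as "Francisco", which is frequent but almost always follows the same word. Repeating that pair more often has no effect on the token's limiting probability in a new context. This behaviour was designed into Kneser–Ney, and GD produces it without a penalty.

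## 3 The Risk of Early Stopping

Call an estimator $\hat p$ *$\beta$-stable* if replacing one example changes every $\log\hat p(y|x)$ by at most $\beta$. The classical stability bound charges $\beta$ to the risk. We show that it is enough to charge $\beta$ times the fraction of distinct pairs. Define $F$ and $\mathcal R$ for $\hat p$ as for $p_W$.

**Lemma 5 (Stability with Repetitions).** *If $\hat p$ is positive, $\beta$-stable, and depends only on the counts, then*
$$n\,\mathbb E\mathcal R(\hat p)\le17\,\mathbb EF(\hat p)+(141+3\beta)\bar D .$$

GD is $4s$-stable, so the classical bound cannot tend to zero once $s\gtrsim1$. Yet with orthonormal embeddings, fitting a context seen once takes time of order $\log K$. Lemma 5 remains informative at these times.

**Theorem 6 (Risk Upper Bounds).** *For every $P$ and every $s>0$, the last iterate of (1) satisfies the following.*

*(a) For arbitrary embeddings,*
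$$\mathbb E\mathcal R(W_t)\lesssim\inf_U\Big\{\mathcal R(U)+\frac{\|U\|^2}{ns}\Big\}+\frac{\bar D}{n}\Big(s+\log\frac{eMK}{\bar D}\Big).$$

*(b) If the Gram matrix of the embeddings is at least $\lambda I$,*
$$\mathbb E\mathcal R(W_t)\lesssim\frac{\bar D}{n}\Big(1+s+\frac{\log^2(nK)}{\lambda s}\Big).$$

*(c) If the embeddings are orthonormal,*
$$\mathbb E\mathcal R(W_t)\lesssim\frac{\bar D}{n}\Big(1+s+\frac1s\log^2\frac{eMK}{\bar D}\Big).$$

Part (b) does not involve the largest eigenvalue, so it allows heavily shared features. For instance, normalized indicators of all $J+1$ suffixes give $\lambda=1/(J+1)$.

The stopping time $s\asymp\log(nK)/\sqrt\lambda$ requires no knowledge of $P$. If the $i$th most likely pair has probability $O(i^{-\alpha})$ with $\alpha>1$, then $\bar D=O(n^{1/\alpha})$. The risk at this time is then $O(n^{-(1-1/\alpha)}\log(nK)/\sqrt\lambda)$, with constants depending on the power law.

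**Theorem 7 (Risk Lower Bounds).**

*(a) Let $K\ge3$ and $2M\le S\le\min\{n,MK\}$. For every estimator there is a $P$ supported on at most $S$ pairs such that*
$$\mathbb E\mathcal R\gtrsim\frac Sn\log\frac{eMK}{S}.$$

*(b) Let $2\le S\le n$ and $0<\lambda\le1/4$. There are a context set, embeddings with Gram matrix at least $\lambda I$, and a $P$ supported on at most $S$ pairs such that*
$$\mathbb E\inf_t\mathcal R(W_t)\gtrsim\min\Big\{1,\frac S{n\sqrt\lambda}\Big\}\log K .$$

Lemma 5 and both theorems are proved in Appendix C. Together they determine the risk up to constants.

**Corollary 8 (Sharp Rates).** *Let $2\le S\le n\le K^A$ and $0<\lambda\le1/4$. Then*
$$\sup\ \inf_t\ \mathbb E\mathcal R(W_t)\asymp\min\Big\{1,\frac S{n\sqrt\lambda}\Big\}\log K,$$
*with constants depending only on $A$. The supremum is over context sets, embeddings with Gram matrix at least $\lambda I$, and distributions with $\bar D\le S$.*

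*For orthonormal embeddings and all parameters in Theorem 7(a), stopping at $s\asymp\log(eMK/S)$ attains the minimax rate $\frac Sn\log\frac{eMK}S$ over $\{P:\bar D\le S\}$.*

*Proof.* For the first upper bound, use $\mathcal R(W_0)\le\log K$ or Theorem 6(b) with $s\asymp\log(nK)/\sqrt\lambda$. For the second, use Theorem 6(c) and the fact that $u\log^2(e^2MK/u)$ increases on $(0,MK]$. Theorem 7 gives both lower bounds. ∎

## 4 Conclusion

We determined the worst-case risk of early-stopped GD for overparameterized linear next-token models on i.i.d. pairs. We also showed that two classical smoothing methods arise from unregularized training, with inverse training time as the discount.

Several questions remain open. Theorem 4 is asymptotic, and its features depend on the corpus, so Theorem 6 does not cover it. A finite-time version without Assumption 3 would show whether Kneser–Ney behaviour appears by the optimal stopping time. Our risk bounds are also useful only when pairs repeat, and they do not cover learned embeddings or dependent sequences.

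## A Proofs for Absolute Discounting

A superscript $+$ denotes the value after one step. We first record standard facts about GD. Suppose $0\preceq h\nabla^2F\preceq\frac12I$, and let $\Gamma=\|\nabla F\|^2$. Then $\nabla F^+=(I-h\bar H)\nabla F$ for an averaged Hessian $\bar H$. Convexity gives $h\langle\nabla F,\nabla F^+\rangle\le F-F^+\le h\Gamma$. Hence
$$\Gamma/4\le\Gamma^+\le\Gamma,\qquad h\max\{\Gamma^+,\Gamma/2\}\le F-F^+\le h\Gamma. \tag{4}$$
In particular, for iterate times $s'<s$,
$$\Gamma(s)\le\frac{F(s')-F(s)}{s-s'}. \tag{5}$$

For the rest of this appendix, fix an observed context $x$. Write $N_y,m_y,D,F$ for its quantities, and put $\Lambda=\log(2eK/D)$. Its logits obey $z^+=z+hr$, where $r_y=N_y-m_y$ and $\sum_yr_y=0$. The Hessian in the logits is at most $N_x/2$ and $hN_x\le1$. So (4) and (5) hold with $\Gamma=\|r\|^2$.

### A.1 The Invariant and the Convergence Rate

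**Lemma 9 (Invariant).** *Let $*$ be a token of smallest count. At every step, $m_*\le m_y$ and $r_*\le r_y$ for all $y$. Consequently,*
$$m_y\le N_y+m_*,\qquad \sum_y(r_y)_+\le Km_* .$$

*Proof.* The first two inequalities hold at initialization. Suppose they hold now, and put $v_y=r_y-r_*\ge0$. Up to a common shift, the next step adds $hv_y$ to logit $y$. So $m_*^+\le m_y^+$.

Fix $y\ne*$ and raise logit $y$ first. Along this move, with $p$ the current softmax,
$$\partial_{z_y}(m_y-m_*)=N_xp_y(1-p_y+p_*)\le2N_xp_y(1-p_y)\le N_x/2 .$$
Thus $m_y-m_*$ grows by at most $v_y/2$. Raising the other logits then multiplies this nonnegative difference by a factor at most one. Since $v_y=N_y-N_*-(m_y-m_*)$, we get $v_y^+\ge0$.

Finally, $-r_y\le-r_*\le m_*$. Together with $\sum_yr_y=0$, this gives both consequences. ∎

*Proof of Lemma 1.* We may assume $r\neq0$. Let
$$R=\sum_y(r_y)_+,\qquad G=\sum_{y:r_y>0}N_y\log\frac{N_y}{m_y}\ge F .$$
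For $r_y>0$, Lemma 9 gives $m_y\ge R/K$, so
$$N_y\log\frac{N_y}{m_y}=(m_y+r_y)\log\Big(1+\frac{r_y}{m_y}\Big)\le r_y+r_y\log\Big(1+\frac{Kr_y}R\Big).$$
Jensen's inequality with weights $r_y/R$ yields $G\le R\,(1+\log(1+K\Gamma/R^2))$.

The right side increases in $R$: with $w=K\Gamma/R^2$, its derivative is $1+\log(1+w)-2w/(1+w)>0$. Only seen tokens have $r_y>0$, so $R\le\sqrt{D\Gamma}$. Therefore
$$F\le G\le\Lambda\sqrt{D\Gamma}. \tag{6}$$
By (4),
$$\frac1{F^+}-\frac1F\ge\frac{h\Gamma}{2F^2}\ge\frac h{2D\Lambda^2}.$$
Summing over steps proves the lemma. ∎

### A.2 Proof of Theorem 2

By symmetry, all unseen tokens have the same fitted count $a=m_*$. Define
$$\alpha=\frac{Ka}D,\qquad D_*=\frac{D(K-D)}K,\qquad B=(K-D)a=D_*\alpha .$$
The residuals of the seen tokens sum to $B$, so
$$\Gamma=\frac{B^2}{D_*}+Q,\qquad Q=\sum_{y\text{ seen}}\Big(r_y-\frac BD\Big)^2. \tag{7}$$
Let $L=\log(Ks)$. Taking $c$ small forces $s$ to be large, so $L\ge\max\{2,\Lambda\}$. Let $s_0$ be the first iterate time that is at least $L^2$.

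**Lower bound on the unseen mass.** Let $\gamma$ be the geometric mean of $m_y/N_y$ over seen tokens, and put $\Psi=\gamma/\alpha$. Up to a constant, $\log\Psi$ is the average of $z_y-z_*$ over seen tokens. Each step therefore increases $\log\Psi$ by exactly
$$u=h(B/D+a)=h\alpha .$$
Since $Ka\le N_x$, we have $u\le1$. Lemma 9 gives $\gamma\le1+a\le1+\alpha$, that is, $\Psi u\le h+u$. Hence
$$\Psi^+-\Psi=\Psi(e^u-1)\le(h+u)(1+u)\le h+3u .$$
So $\Psi-3\log\Psi$ grows by at most $h$ per step.

Initially $\Psi\le1$. When $\Psi$ first reaches $1$ it lies in $[1,e]$, where $\Psi-3\log\Psi\le1$. It follows that $\Psi(s')\le s'+C\log(2+s')$ at every time $s'$.

For $s'\in[s_0,s]$, Lemma 1 and (5) give $\Gamma(s')\lesssim D\Lambda^2/s'^2$. Seen tokens have $N_y\ge1$, so (6) gives $\log(1/\gamma)\le G/D\lesssim L^2/s'$. Thus
$$\frac1{\alpha(s')}=\frac\Psi\gamma\le s'+CL^2\qquad(s_0\le s'\le s). \tag{8}$$
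In particular, $a\gtrsim1/(Ks)$ on this interval.

**Upper bound on the unseen mass.** We have $F=B+\sum_{y\text{ seen}}\mathrm{kl}(N_y,m_y)$. Consider a seen token at a time in $[s_0,s]$.

- If $m_y\ge N_y/2$, its term is at most $2r_y^2$.
- Otherwise $1\le N_y\le2r_y$, and its term is at most $N_y\log(N_y/a)\lesssim Lr_y^2$.

By (7), $B\le F\le\sqrt{D_*\Gamma}+CL\Gamma$. Apply this after a step, and use $F\le F^++4\Gamma^+$ from (4). We obtain $F\le\sqrt{D_*\Gamma^+}+C_1L\Gamma^+$, and so $F^2\le\Gamma^+(D_*+2C_1LF)$. Using (4) again,
$$h\le\frac{F-F^+}{\Gamma^+}\le D_*\Big(\frac1{F^+}-\frac1F\Big)+2C_1L\log\frac F{F^+}.$$

Sum this from $s_0$ to $s'$. Lemma 1 gives $F(s_0)\le2K$, and $F(s')\ge a\gtrsim1/(Ks)$, so the logarithms sum to $O(L)$. Combining with (8),
$$s'-CL^2\le\frac{D_*}{F(s')}\le\frac1{\alpha(s')}\le s'+CL^2. \tag{9}$$
At $s'=s$ this gives $a=(1+O(\varepsilon))D/(Ks)$, which is the first claim.

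**Equality of the discounts.** Choose an iterate time $s'$ with $\sqrt\varepsilon\,s\le s-s'\le2\sqrt\varepsilon\,s$. By (5) and (9),
$$\Gamma(s)\le(1+O(\sqrt\varepsilon))\frac{D_*}{s^2},\qquad\frac{B(s)^2}{D_*}=(1+O(\varepsilon))\frac{D_*}{s^2}.$$
So (7) gives $Q\lesssim\sqrt\varepsilon\,D/s^2$. Also $B/D=(1-D/K)/s+O(\varepsilon/s)$, and for a seen token $N_y-m_y^{1/s}=(1-D/K)/s$. This proves the second claim. ∎

## B Proofs for Kneser–Ney Smoothing

Constants in this appendix may depend on the corpus, the vocabulary, the step size and the initialization.

Assumption 3 has two consequences at each internal node $g$. No child has $V_{g'}=V_g$, as we see by taking $A=\{g'\}$ and $B=V_g$. Every $y\in V_g$ is missing from some child, as we see by taking $A$ to be all children and $B=\{y\}$.

### B.1 The Kneser–Ney Equations

**Lemma 10 (Regularity).** *For small $\delta=\delta_k>0$, equation (3) has a unique positive solution with $\beta_g(V_g)<1$. Both $\beta_g(y)$ and $(1-\beta_g(V_g))/\delta$ extend to smooth positive functions of $\delta$ near $0$.*

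*Proof.* Write
$$\beta_g(y)=\frac{e^{u_y}}{\zeta+\sum_{y'\in V_g}e^{u_{y'}}},\qquad Z_{g'}(u)=\sum_{y\in V_g\setminus V_{g'}}e^{u_y}.$$
Then (3) becomes
$$e^{u_y}\sum_{g':\,y\notin V_{g'}}\frac{|V_{g'}|}{\zeta+Z_{g'}(u)}=c_{gy}-\delta. \tag{10}$$
At $\zeta=\delta=0$, this is the stationarity condition of the convex function
$$\Phi(u)=\sum_{g'}|V_{g'}|\log Z_{g'}(u)-\sum_yc_{gy}u_y,$$
which is invariant under adding a constant to $u$.

Let $B_\tau=\{y:u_y>\tau\}$ and $A_\tau=\{g':B_\tau\subseteq V_{g'}\}$. Bounding each log-sum-exp below by a maximum gives
$$\Phi(u)\ge\int_{\min u}^{\max u}\Big(c_g-\sum_{g'\in A_\tau}|V_{g'}|-\sum_{y\in B_\tau}c_{gy}\Big)d\tau\ge\max u-\min u .$$
The last step holds because the integrand is a positive integer. This follows from Assumption 3 if $A_\tau\neq\emptyset$, and from $B_\tau\ne V_g$ otherwise. So $\Phi$ has a minimizer $u^*\in\mathbf1^\perp$.

A null vector of $\nabla^2\Phi(u^*)$ is constant on each set $V_g\setminus V_{g'}$, so $\Phi$ is affine along it. The last display forces such a vector to be constant. Thus $\nabla^2\Phi(u^*)$ maps $\mathbf1^\perp$ onto itself.

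The derivative of the left side of (10) in $\zeta$ has negative entries, so it is not in $\mathbf1^\perp$. The implicit function theorem now gives a smooth solution $(u(\delta),\zeta(\delta))\in\mathbf1^\perp\times\mathbb R$ through $(u^*,0)$. Summing (10) over $y$ gives
$$\zeta\sum_{g'}\frac{|V_{g'}|}{\zeta+Z_{g'}(u)}=\delta|V_g| .$$
Hence $\zeta/\delta$ is smooth and positive. This proves existence and regularity.

For uniqueness, rescale so that $\zeta=1$. Then (10) is the stationarity condition of
$$\sum_{g'}|V_{g'}|\log(1+Z_{g'}(u))-\sum_y(c_{gy}-\delta)u_y .$$
This function is strictly convex, because every $y$ is missing from some child. ∎

The Kneser–Ney model has the form (2) with weights
$$\theta^{\rm KN}_{gy}=\log\frac{\beta_g(y)}{b_g\,q(y|g^-)},\qquad b_g=\frac{1-\beta_g(V_g)}{1-q(V_g|g^-)} .$$
This follows by induction from the root. The denominator of $b_g$ stays positive as the discounts vanish, since $V_g\subsetneq V_{g^-}$, and at the root $V_g\subsetneq[K]$.

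The regularity in Lemma 10 also holds at the leaves, by their explicit formula. So for a node of length $k$,
$$b_g\asymp\delta_k,\qquad\theta^{\rm KN}_{gy}=\log(1/\delta_k)+\psi_{gy}(\delta_0,\dots,\delta_J), \tag{11}$$
where $\psi$ is smooth near the origin.

The next identity is the link between Kneser–Ney and constant discounts observed in [Goo04]. Put $\epsilon_k=\delta_k\delta_{k+1}\cdots\delta_J$.

**Lemma 11 (Gradient at Kneser–Ney).** *If $g$ has length $k$ and $y\in V_g$, then $-\partial_{\theta_{gy}}F(\theta^{\rm KN})=\epsilon_k$.*

*Proof.* For any token $y$, let $R_g(y)=\sum_x(N_{xy}-m_{xy})$, summed over observed contexts ending in $g$. For $y\in V_g$ this is the negative partial derivative. The claim holds at the leaves by definition.

Suppose it holds at each child $g'$ of $g$. Outside $V_{g'}$, all counts below $g'$ vanish, and all predictions below $g'$ are proportional to $q(\cdot|g)$. Since $\sum_yR_{g'}(y)=0$,
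$$R_{g'}(y)=-\epsilon_{k+1}|V_{g'}|\,\frac{q(y|g)}{1-\beta_g(V_{g'})}\qquad(y\notin V_{g'}).$$
Sum over the children and apply (3). For $y\in V_g$ this gives
$$R_g(y)=\epsilon_{k+1}\big(c_{gy}-(c_{gy}-\delta_k)\big)=\epsilon_k .\qquad∎$$

### B.2 Proof of Theorem 4

**An approximate trajectory.** For the stated discounts, the chain rule gives $\frac d{ds}\log(1/\delta_k)=\epsilon_k$. For large $t$, let $\theta_t^*$ be $\theta^{\rm KN}$ at time $s=ht$. By (11) and Lemma 11,
$$\theta^*_{t+1}=\theta^*_t-h\nabla F(\theta_t^*)+e_t,$$
where
$$\|e_t\|\lesssim\sum_k\big(\delta_k(s)-\delta_k(s+h)+\epsilon_k(s)-\epsilon_k(s+h)\big).$$
Here we used that $\psi$ is Lipschitz and that $\delta_k$ and $\epsilon_k$ decrease. The bound telescopes, so $\sum_t\|e_t\|<\infty$.

**Contraction.** We have $\|z_x(v)\|^2\le(J+1)\|v\|^2$ for every $v$, so $0\preceq h\nabla^2F\preceq\frac12I$. The difference $\rho_t=\theta_t-\theta_t^*$ satisfies
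$$\rho_{t+1}=(I-h\bar H_t)\rho_t-e_t,$$
where $\bar H_t$ averages the Hessian between $\theta_t^*$ and $\theta_t$. Hence $\rho_t$ is bounded. By (11), every predicted probability along this segment is then at least $c\epsilon_0$. Consequently,
$$v^\top\bar H_tv\gtrsim\epsilon_0\sum_{x\text{ observed}}\min_\kappa\|z_x(v)-\kappa\mathbf1\|^2 .$$

The sum is a positive definite form in $v$. To see this, suppose it vanishes. The unobserved token has logit zero, so $z_x(v)=0$ for every observed $x$. Proceed from the root. At an internal node $g$ with $y\in V_g$, choose $x$ below a child that misses $y$. Then $z_{xy}(v)$ is $v_{gy}$ plus weights of ancestors, which are already known to vanish. So $v_{gy}=0$. At a leaf, take $x=g$.

Therefore $\|\rho_{t+1}\|\le(1-ch\epsilon_0)\|\rho_t\|+\|e_t\|$. Since $\log(1/\delta_0)\to\infty$, we have $\sum_th\epsilon_0(ht)=\infty$. Hence $\rho_t\to0$, which proves convergence of all probability ratios.

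**The discount on observed pairs.** Let $B$ be the total fitted count of unobserved pairs. Its Kneser–Ney value is $D/s$, so $B\sim D/s$. Also $F\to0$, so (5) gives $\Gamma=o(1/s)$.

The residuals $r_{xy}=N_{xy}-m_{xy}$ of observed pairs are coordinates of $-\nabla F$, and they sum to $B$. Eventually $m_{xy}\ge1/2$ on these pairs, so $B\le F\le B+2\Gamma$. Thus $F\sim D/s$.

Apply (5) with $s'\sim\kappa s$ and let $\kappa\uparrow1$. This gives $\limsup s^2\Gamma\le D$. Finally,
$$\sum_{N_{xy}>0}(s\,r_{xy}-1)^2\le s^2\Gamma-2sB+D,$$
and the right side has limit superior at most zero. ∎

## C Proofs for the Risk Bounds

Write $z=(x,y)$ for a pair. Let $\nu_z=nP(z)$ and $\nu_x=\sum_y\nu_{xy}$. Since $\bar D=\sum_z(1-(1-P(z))^n)$,
$$\bar D\le\sum_z\min\{1,\nu_z\}\le1.6\,\bar D. \tag{12}$$

### C.1 Proof of Lemma 5

Put $\mu_z=\nu_x\hat p(y|x)$ and $f_z=\log(\nu_z/\mu_z)$. Then $n\mathcal R=\sum_z\mathrm{kl}(\nu_z,\mu_z)$. We claim that
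$$\mathrm{kl}(\nu_z,\mu_z)\le4(\sqrt{\nu_z}-\sqrt{\mu_z})^2+\nu_z(f_z-2)_+. \tag{13}$$
This is clear if $\nu_z=0$. Otherwise let $v=e^{-f_z/2}$, and use
$$-\log v\le1-v+\frac{(1-v)^2}{2\min\{v,1\}} .$$
For $f_z\le2$ it gives $\mathrm{kl}(\nu_z,\mu_z)/\nu_z\le(1+e)(1-v)^2$. For $f_z\ge2$, the claim reads $1+v^2\le4(1-v)^2$, which holds for $v\le1/e$.

**The Hellinger term.** Let $\mathcal H=\sum_z(\sqrt{N_z}-\sqrt{\nu_z})^2$. Each summand has expectation at most $\min\{1,2\nu_z\}$, so $\mathbb E\mathcal H\le3.2\bar D$. The reverse triangle inequality gives
$$\sum_z(\sqrt{m_z}-\sqrt{\mu_z})^2=\sum_x(\sqrt{N_x}-\sqrt{\nu_x})^2\le\mathcal H. \tag{14}$$
Passing from $\nu$ to $N$ to $m$ to $\mu$, we obtain
$$\sum_z(\sqrt{\nu_z}-\sqrt{\mu_z})^2\le3(2\mathcal H+F). \tag{15}$$

**Large losses in the sample.** Let $\hat T=\sum_zN_z(f_z-2)_+$. For an observed pair, put $w_z^2=N_xp(y|x)/N_z$. Then $f_z=2\log w_z+\log(N_z/m_z)$. We have
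$$(2\log w_z-1)_+\le(w_z-1)^2,\qquad N_z\big(\log(N_z/m_z)-1\big)_+\le\mathrm{kl}(N_z,m_z).$$
Combining these with (14),
$$\hat T\le F+\sum_z\Big(\sqrt{N_xp(y|x)}-\sqrt{N_z}\Big)^2\le F+4\mathcal H. \tag{16}$$

**Large losses in the population.** Let $T=\sum_z\nu_z(f_z-2)_+$. Pairs with $N_z\ge\nu_z/4$ contribute at most $4\hat T$.

For the remaining pairs, draw an independent $Z'\sim P$. Let $f'$ be computed from the sample with its first example replaced by $Z'$. Stability gives $f_{Z'}\le f'_{Z'}+\beta$, and exchangeability gives $n\,\mathbb E(f'_{Z'}-2)_+=\mathbb E\hat T$. The expected contribution of these pairs is therefore
$$n\,\mathbb E\big[\mathbf 1\{N_{Z'}<\nu_{Z'}/4\}(f_{Z'}-2)_+\big]\le\mathbb E\hat T+\beta\sum_z\nu_z\Pr(N_z<\nu_z/4).$$
By Chebyshev's inequality, each summand on the right is at most $\min\{\nu_z,16/9\}$. So (12) gives $\mathbb ET\le5\,\mathbb E\hat T+3\beta\bar D$.

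Together with (13), (15) and (16), this yields
$$n\,\mathbb E\mathcal R\le17\,\mathbb EF+44\,\mathbb E\mathcal H+3\beta\bar D\le17\,\mathbb EF+(141+3\beta)\bar D .\qquad∎$$

### C.2 Proof of Theorem 6

The loss of one example is convex, $\sqrt2$-Lipschitz and $\frac12$-smooth in $W$. Each gradient step is therefore nonexpansive, and replacing one example changes the step by at most $2\sqrt2h$. As in [HRS16], the two trajectories stay within $2\sqrt2s$ of each other, so GD is $4s$-stable. By Lemma 5,
$$n\,\mathbb E\mathcal R(W_t)\lesssim\mathbb EF(W_t)+(1+s)\bar D. \tag{17}$$
It remains to bound $\mathbb EF(W_t)$. For (a) and (b) we use the standard inequality for GD on a smooth convex function with step size at most the inverse smoothness (see, e.g., [PZTT26]):
$$F(W_t)\le F(U)+\frac{\|U\|^2}{2s}\qquad\text{for every }U. \tag{18}$$

**(a)** Fix $U$. Since $\sum_xN_x\log(N_x/\nu_x)\ge0$,
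$$\mathbb EF(U)\le n\mathcal R(U)+\sum_z\mathbb E\big[N_z\log(N_z/\nu_z)\big].$$
By Jensen's inequality under the size-biased law of $N_z$, the $z$th summand is at most
$$\nu_z\log\frac{\mathbb EN_z^2}{\nu_z^2}\le\nu_z\log\Big(1+\frac1{\nu_z}\Big)\le u_z\log\frac e{u_z},\qquad u_z=\min\{1,\nu_z\}.$$
Concavity and (12) bound the sum by $1.6\bar D\log(eMK/\bar D)$. Now apply (17) and (18).

**(b)** The Gram condition gives a matrix $U$ with logits $(U\phi_x)_y=\log(1+KN_{xy})$ and
$$\|U\|^2\le\frac{D\log^2(1+nK)}\lambda .$$
It predicts $p_U(y|x)\ge N_{xy}/(N_x+1)$, so
$$F(U)\le\sum_{x:N_x>0}N_x\log(1+1/N_x)\le D .$$
Apply (17) and (18).

**(c)** The function $u\log^2(2eK/u)$ is concave on $[0,K]$. By Lemma 1 and Jensen's inequality,
$$\mathbb EF(W_t)\le\frac{2\bar D}s\log^2\frac{2eMK}{\bar D}.$$
Apply (17). ∎

### C.3 Proof of Theorem 7

**(a)** We use the standard device of hiding the support; compare [Mou25]. Let
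$$k=\min\Big\{\Big\lfloor\frac SM\Big\rfloor-1,\ \Big\lfloor\frac{K-1}2\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac{K-1}k\Big\rfloor .$$
Then $k\ge S/(4M)$ and $b\ge\max\{2,MK/(3S)\}$.

Give every context probability $1/M$. Fix $k$ disjoint blocks of $b$ tokens, none containing token $1$. For each context and block, independently choose a uniform token of the block, and give that pair probability $\rho=1/(2n)$. Put the rest of each context's mass on token $1$. The support has at most $M(k+1)\le S$ pairs.

With $Q_{xy}=\hat p(y|x)/M$, the risk is $\sum_{x,y}\mathrm{kl}(P(x,y),Q_{xy})$, a sum of nonnegative terms. A given block of a given context is unobserved with probability $(1-\rho)^n\ge1/2$. Conditionally on such a sample, its chosen token is still uniform. Its expected contribution is then
$$\rho\log\rho-\rho+\sum_{y\in\text{block}}\Big(Q_{xy}-\frac\rho b\log Q_{xy}\Big)\ge\rho\log b,$$
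with the minimum at $Q_{xy}=\rho/b$. So the Bayes risk is at least
$$\frac{Mk\log b}{4n}\gtrsim\frac Sn\log\frac{eMK}S .$$

**(b)** Use $k=\lfloor S/2\rfloor$ mutually orthogonal planes. In each plane, with orthonormal basis $e,e'$, place two contexts:

- a frequent context with embedding $2\sqrt\lambda\,e$ and probability $\frac1k-\frac1{2n}\ge\frac1{2k}$, always followed by token $1$;
- a rare context with embedding $(e+e')/\sqrt2$ and probability $\frac1{2n}$, always followed by token $2$.

Each block of the Gram matrix has determinant $2\lambda$ and trace at most $2$. So its eigenvalues are at least $\lambda$.

A given rare context is unobserved with probability at least $1/2$. On this event, $W_te'=0$ for all $t$. By symmetry, the entries of $W_te$ other than the first are equal.

Let $\Delta$ be the logit gap in favour of token $1$ at the frequent context. The gap at the rare context is then $\Delta/\sqrt{8\lambda}$. There are two cases.

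- If $\Delta\le\frac12\log K$, the loss at the frequent context is $\log(1+(K-1)e^{-\Delta})\ge\frac12\log K$.
- Otherwise, the loss at the rare context is at least $\frac12\log K/\sqrt{8\lambda}$.

At every time, this plane therefore contributes at least
$$\frac{\log K}4\min\Big\{\frac1k,\frac1{n\sqrt{8\lambda}}\Big\}$$
to the risk. The expected number of such planes is at least $k/2$, which proves the claim. ∎
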